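\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Lower Bound on XOR Cooperative Delivery for Decentralized Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized coded caching, users store random parts of the files, and the server uses these parts to serve several users with one transmission. Yan, Tang and Chen bounded the average rate from below when the placement is a cache allocation placement and the delivery is XOR cooperative. We prove their bound in full, for every file size, by grouping the transmissions according to the smallest user served. The count is adapted from known converses that order the users. Its expectation is a geometric sum, which replaces the fractional rates, symmetry reductions and binomial calculation of the original proof. The same viewpoint shortens the analysis of their placement and their set centered delivery. It also shows that, for three or more users, the bound is asymptotically tight exactly when the cached fractions of the files of positive popularity are all equal or all lie in $\{0,1\}$.
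\end{abstract}

\section{Introduction}

A network can lighten its busiest hours by storing content near the users in advance. Maddah-Ali and Niesen \cite{MN14} observed that a stored bit helps even a user who does not want it, because the user can cancel it from a coded transmission. They later showed that this gain survives when the caches are filled independently at random \cite{MN15}. If some files are more popular than others, it is natural to store different fractions of different files \cite{NM17}.

Yan, Tang and Chen \cite{YTC} treated such schemes in a common framework. Their main result, \cite[Theorem 1]{YTC}, is a lower bound on the average rate for random placement with arbitrary fractions, followed by any delivery made of immediately decodable XORs. The bound guides both their placement and their delivery algorithms. Two kinds of argument are available for bounds of this sort.

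\begin{enumerate}
\item The proof in \cite{YTC}, which is the only proof of that theorem we know of, shares the cost of each transmission among its bits. It reduces by symmetry to one bit of one user, finds the binomial law of the number $\Lambda$ of users caching that bit, and evaluates $\mathbb{E}[1/(\Lambda+1)]$ by a binomial identity.
\item The converses in \cite{WTP,YMA,DD,CHWW} order the users and count the requested bits that no earlier user stores. They either keep only one user per requested file, or concern the worst case load of a placement that is identical across files. As stated, they do not give the theorem of \cite{YTC}.
\end{enumerate}

We show that the second idea, applied directly to the transmissions, proves the theorem in one paragraph. The proof uses no lemma, no entropy and no decomposition into subfiles. The ordered count itself is not ours. Our contribution is to observe that it holds for each realization of this model, repeated requests included, and that its expectation for one fixed order is already the whole bound.

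Section \ref{sec_prob} gives the model and discusses the closest results. Section \ref{sec_bound} contains the proof. Sections \ref{sec_place} and \ref{sec_deliv}, on which the proof does not depend, draw consequences for placement and delivery, and Section \ref{sec_con} closes the paper.

\textbf{Notations:} We write $\mathcal{K}=\{1,\dots,K\}$ for the set of users and $\oplus$ for addition modulo two. For $x\in[0,1]$, put
\begin{align}
\varphi(x)=\sum_{k=1}^K(1-x)^k=\frac{1-x}{x}\left(1-(1-x)^K\right).\label{phi}
\end{align}
As in \cite{YTC}, the last expression is read as $K$ at $x=0$.

\section{Problem Setting and Background}\label{sec_prob}

\subsection{Problem Setting}

The model is that of \cite{YTC}. A server holds files $f_1,\dots,f_N$ of $F$ bits each and broadcasts without errors to $K$ users, each of whom can store $MF$ bits. User $k$ requests $f_{d_k}$. The entries of $\bm d=(d_1,\dots,d_K)$ are independent, with $\mathbb{P}(d_k=i)=p_i$.

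\textbf{Placement:} A \emph{cache allocation placement} is specified by fractions $q_i\in[0,1]$ such that $\sum_iq_i=M$ and every $q_iF$ is an integer. For each $i$, each user stores a uniformly random set of $q_iF$ bits of $f_i$. The $K$ caches and $\bm d$ are mutually independent.

\textbf{Delivery:} An \emph{XOR cooperative delivery} is a sequence of time slots, chosen with full knowledge of $\bm d$ and of the caches. A slot \emph{serves} a nonempty set $\mathcal{S}\subseteq\mathcal{K}$. It \emph{delivers} one bit $v_k$ to each $k\in\mathcal{S}$ by sending $\oplus_{k\in\mathcal{S}}v_k$, subject to the condition
\begin{align}
\text{user $j$ caches $v_k$ for all distinct $j,k\in\mathcal{S}$.}\label{xor}
\end{align}
A user whose term is only a padded zero is not regarded as served. Every bit of $f_{d_k}$ missing from the cache of user $k$ must be delivered to user $k$ in some slot. The number of slots is $RF$, and $R$ is called the \emph{rate}.

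As in the accounting of \cite{YTC}, a bit missed by two users who request the same file is delivered to each of them. The bound depends on this feature of the model. With $M=0$ and $p_1=1$ it equals $K$, whereas an unrestricted server could broadcast $f_1$ once.

\subsection{Related Work}

The ordered count comes from the acyclic subgraph bound of index coding \cite{BBJK}. Wan, Tuninetti and Piantanida \cite{WTP} applied that bound to caching. They order users with distinct requests and take, for each one, the requested subfiles stored neither by it nor by an earlier user. Yu, Maddah-Ali and Avestimehr \cite{YMA} obtained an equivalent converse by a genie argument, and Deng and Dong \cite{DD} applied it to decentralized placement with unequal fractions. These converses allow arbitrary codes and count each requested file once, so they give only $1$ in the example above.

The closest argument to ours is that of Cheng, Huang, Wu and Wang \cite[Theorem 1]{CHWW}. Suppose that user $k$ misses the same set $\mathcal{A}_k$ of positions in every file. By comparing entries of a placement delivery array, they show that one-shot delivery needs at least $\sum_{k}|\mathcal{A}_1\cap\dots\cap\mathcal{A}_k|$ slots in the worst case, for any numbering of the users. The deterministic step below is the same count, made for each request and for caches that vary from file to file. None of these results is assumed in our proofs.

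\section{The Lower Bound on Cooperative Delivery Rate}\label{sec_bound}

\begin{theorem}[{\cite[Theorem 1]{YTC}}]\label{thm1}
For every file size $F$, every cache allocation placement and every XOR cooperative delivery,
\begin{align}
\mathbb{E}[R]\geq\sum_{i=1}^Np_i\varphi(q_i)=\sum_{i=1}^Np_i\,\frac{1-q_i}{q_i}\left(1-(1-q_i)^K\right).\label{bound}
\end{align}
\end{theorem}

\begin{proof}
Let $n_k$ be the number of slots in which the smallest user served is $k$. A bit of $f_{d_k}$ cached by none of the users $1,\dots,k$ must be delivered to user $k$, and by \eqref{xor} the slot that does so serves no user $j<k$. A slot delivers at most one bit to user $k$, so $n_k$ is at least the number of such bits. Given $d_k=i$, each of the $F$ bits of $f_i$ is of this kind with probability $(1-q_i)^k$, since the caches are independent of one another and of $\bm d$. Therefore
\[
\mathbb{E}[R]=\frac1F\sum_{k=1}^K\mathbb{E}[n_k]\geq\sum_{k=1}^K\sum_{i=1}^Np_i(1-q_i)^k=\sum_{i=1}^Np_i\varphi(q_i).\qedhere
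\]
\end{proof}

\begin{example}
Let $K=3$ and $F=4$, and let the users request $A,B,A$, where $A=\{a_1,\dots,a_4\}$ and $B=\{b_1,\dots,b_4\}$. The table shows one placement of these two files and the bits counted in the proof.
\begin{center}
\begin{tabular}{cccc}
\toprule
User $k$&Cached bits&Needed bits&Needed bits cached by none of $1,\dots,k$\\
\midrule
1&$a_1,a_2,b_1,b_2$&$a_3,a_4$&$a_3,a_4$\\
2&$a_1,a_3,b_1,b_3$&$b_2,b_4$&$b_4$\\
3&$a_3,a_4,b_2,b_3$&$a_1,a_2$&none\\
\bottomrule
\end{tabular}
\end{center}
Thus $n_1\geq2$ and $n_2\geq1$. The three slots $a_3\oplus b_2\oplus a_1$, $a_4\oplus a_2$ and $b_4$ attain this count.
\end{example}

Two features of the proof deserve comment.
\begin{enumerate}
\item[P1.] It explains where the binomial calculation of \cite{YTC} has gone. Number the users in a uniformly random order, as in the familiar proof of the Caro--Wei bound \cite{AS}. A needed bit cached by $\Lambda$ users is counted exactly when its recipient precedes all of them. This has probability $1/(\Lambda+1)$, which is the lower bound that \cite{YTC} places on the cost of that bit. The original estimate is thus the average of ours over all $K!$ orders. Every order has the same expectation, so one order suffices.
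\item[P2.] It uses less than the model provides. The requests may be correlated, provided each has law $(p_1,\dots,p_N)$. A user's stored set need not be uniform, provided each bit of $f_i$ lies in it with probability $q_i$. The independence of the caches from one another and from $\bm d$ is still used. The assumption $N\geq K$ of \cite{YTC} is not needed.
\end{enumerate}

\section{The Placement Strategy}\label{sec_place}

The placement of \cite{YTC} minimizes the right side of \eqref{bound}. Its derivation rests on two calculus lemmas, which can be read off from the polynomial form in \eqref{phi}. Indeed, for $K\geq2$ the function
\[
\psi(x)=-\varphi'(x)=\sum_{k=1}^Kk(1-x)^{k-1}
\]
is continuous and strictly decreasing on $[0,1]$, with $\psi(0)=K(K+1)/2$ and $\psi(1)=1$. The function $h$ of \cite{YTC} is $1/\psi$.

\begin{theorem}[{cf. \cite[Theorem 2]{YTC}}]\label{thm2}
Let $K\geq2$, $0\leq M\leq N$, and $p_i>0$ for all $i$. For $\nu>0$ put
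\[
q_i(\nu)=\begin{cases}
1,&p_i\geq\nu,\\
\psi^{-1}(\nu/p_i),&\frac{2\nu}{K(K+1)}<p_i<\nu,\\
0,&p_i\leq\frac{2\nu}{K(K+1)}.
\end{cases}
\]
Some $\nu>0$ satisfies $\sum_iq_i(\nu)=M$. For any such $\nu$, these fractions are the unique minimizer of $\sum_ip_i\varphi(q_i)$ over real $q_i\in[0,1]$ with $\sum_iq_i=M$.
\end{theorem}

\begin{proof}
The sum $\sum_iq_i(\nu)$ is continuous in $\nu$, equals $N$ for small $\nu$ and equals $0$ for large $\nu$, so it takes the value $M$. The function $p_i\varphi(x)+\nu x$ has the strictly increasing derivative $\nu-p_i\psi(x)$, so its unique minimizer on $[0,1]$ is $q_i(\nu)$. Summing over $i$ proves the claim, because the added terms total $\nu M$ at every feasible point.
\end{proof}

\section{Delivery Strategies and Tightness}\label{sec_deliv}

\subsection{Set Centered Greedy Coded Delivery}

The \emph{set centered greedy coded delivery} (SGD) of \cite{YTC} runs through the nonempty sets $\mathcal{S}\subseteq\mathcal{K}$ from the largest to the smallest. At $\mathcal{S}$, it sends slots serving $\mathcal{S}$ for as long as every $k\in\mathcal{S}$ still needs a bit cached by all of $\mathcal{S}\setminus\{k\}$. Each slot delivers one such bit to each $k\in\mathcal{S}$. The singletons come last and deliver whatever remains.

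For equal fractions, SGD uses few slots beyond those counted in the proof of Theorem \ref{thm1}. The following quantitative form of \cite[Theorem 3]{YTC} is proved in the Appendix.

\begin{theorem}\label{thm3}
If a cache allocation placement has $q_i=q$ whenever $p_i>0$, then SGD satisfies
\[
\mathbb{E}[R]\leq\varphi(q)+\frac{K^22^K}{\sqrt F}.
\]
\end{theorem}

\subsection{When the Bound Is Tight}

As in \cite{DD}, the order of the users may be chosen after the request is known. This identifies every case in which \eqref{bound} can be approached with three or more users.

\begin{corollary}
Fix $K\geq3$, the popularities $p_i$ and rational fractions $q_i$. Let $F\to\infty$ through values for which every $q_iF$ is an integer. In the model of Section \ref{sec_prob}, XOR cooperative delivery can approach the bound \eqref{bound} if and only if the $q_i$ with $p_i>0$ are all equal or all lie in $\{0,1\}$.
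\end{corollary}

\begin{proof}
If these fractions are equal, apply Theorem \ref{thm3}. If they lie in $\{0,1\}$, serving one user at a time has average rate $K\sum_{i:q_i=0}p_i$, which equals the bound.

For the converse, condition on $\bm d$. This leaves the law of the caches unchanged, so the proof of Theorem \ref{thm1}, with the users in any order $\pi$, gives
\[
\mathbb{E}[R\,|\,\bm d]\geq\sum_{k=1}^K\left(1-q_{d_{\pi(k)}}\right)^k.
\]
Fix $t\in\{1,2\}$ and put $w_t(i)=q_i(1-q_i)^t$. Exchanging users $t$ and $t+1$ in the natural order changes the sum by $w_t(d_{t+1})-w_t(d_t)$. Make the exchange exactly when this change is positive, and average over $\bm d$. Since $d_t$ and $d_{t+1}$ are independent,
\[
\mathbb{E}[R]\geq\sum_{i=1}^Np_i\varphi(q_i)+\sum_{i<j}p_ip_j\,|w_t(i)-w_t(j)|.
\]
The last sum does not depend on $F$. Hence, if \eqref{bound} can be approached, there are constants $c_1,c_2$ with $w_1(i)=c_1$ and $w_2(i)=c_2$ whenever $p_i>0$. If $c_1=0$, all these $q_i$ lie in $\{0,1\}$. Otherwise they all equal $1-c_2/c_1$.
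\end{proof}

\section{Conclusions}\label{sec_con}

The bound of Yan, Tang and Chen is a sum of $K$ terms, and the $k$th term is forced by the slots whose smallest user is $k$. This proves the bound directly for every cache allocation placement and every XOR cooperative delivery. The same form of the bound makes its minimization elementary and, for $K\geq3$, shows exactly when it is asymptotically tight.

\appendix[Proof of Theorem \ref{thm3}]

\begin{proof}
Condition on a request $\bm d$ of positive probability. All sums over $\mathcal{S}$ run over nonempty subsets of $\mathcal{K}$. For $k\in\mathcal{S}$, let $V_{k,\mathcal{S}}$ be the number of bits of $f_{d_k}$ cached by exactly the users in $\mathcal{S}\setminus\{k\}$, and put $m_{\mathcal{S}}=\min_{k\in\mathcal{S}}V_{k,\mathcal{S}}$. Let $l_{\mathcal{S}}$ be the number of slots that SGD sends at $\mathcal{S}$.

A bit counted by $V_{k,\mathcal{S}}$ can be delivered to user $k$ only at a subset of $\mathcal{S}$, so it is still needed when $\mathcal{S}$ is reached. Hence $l_{\mathcal{S}}\geq m_{\mathcal{S}}$. Each user is delivered each of its missing bits exactly once, so $\sum_{\mathcal{S}}|\mathcal{S}|\,l_{\mathcal{S}}=\sum_{\mathcal{S}}\sum_{k\in\mathcal{S}}V_{k,\mathcal{S}}$. It follows that
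\begin{align}
RF=\sum_{\mathcal{S}}l_{\mathcal{S}}
\leq\sum_{\mathcal{S}}m_{\mathcal{S}}+\sum_{\mathcal{S}}|\mathcal{S}|(l_{\mathcal{S}}-m_{\mathcal{S}})
\leq\sum_{\mathcal{S}}V_{\min\mathcal{S},\mathcal{S}}+\sum_{\mathcal{S}}\sum_{k\in\mathcal{S}}(V_{k,\mathcal{S}}-m_{\mathcal{S}}).\label{sgd}
\end{align}
The first sum on the right counts, for each $k$, the bits of $f_{d_k}$ cached by none of $1,\dots,k$. Its expectation is $F\varphi(q)$.

Each $V_{k,\mathcal{S}}$ is a sum of $F$ indicators, and its mean $\mu_{\mathcal{S}}=Fq^{|\mathcal{S}|-1}(1-q)^{K-|\mathcal{S}|+1}$ does not depend on $k$. A user caches two given distinct bits of $f_{d_k}$ with probability at most $q^2$, and misses both with probability at most $(1-q)^2$. Since the caches are independent, the indicators have nonpositive covariances. Thus $V_{k,\mathcal{S}}$ has variance at most $F$, and
\[
\mathbb{E}[V_{k,\mathcal{S}}-m_{\mathcal{S}}]\leq\sum_{j\in\mathcal{S}}\mathbb{E}\,|V_{j,\mathcal{S}}-\mu_{\mathcal{S}}|\leq K\sqrt F.
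\]
The double sum in \eqref{sgd} has at most $K2^K$ terms. Dividing by $F$ and averaging over $\bm d$ completes the proof.
\end{proof}

\begin{thebibliography}{10}

\bibitem{MN14}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{MN15}
M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.

\bibitem{NM17}
U.~Niesen and M.~A. Maddah-Ali, ``Coded caching with nonuniform demands,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~2, 2017.

\bibitem{YTC}
Q.~Yan, X.~Tang, and Q.~Chen, ``On the placement and delivery schemes for decentralized coded caching system,'' arXiv:1710.04884, 2017.

\bibitem{WTP}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020; arXiv:2001.04810.

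\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018; arXiv:1609.07817.

\bibitem{DD}
Y.~Deng and M.~Dong, ``Decentralized caching under nonuniform file popularity and size: Memory-rate tradeoff characterization,'' arXiv:2303.03182, 2023.

\bibitem{CHWW}
M.~Cheng, Y.~Huang, Y.~Wu, and J.~Wang, ``Fundamental limits of coded caching with fixed subpacketization,'' arXiv:2510.22145, 2025.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley, 2016.

\end{thebibliography}

\end{document}
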